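\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\what}{\widehat}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
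\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\begin{document}
\title{Optimal matrix denoising for operator norm loss with general priors}
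\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest asymptotic operator norm loss that any estimator can achieve for a low-rank matrix observed in Gaussian noise, when each factor of the matrix has iid entries from a general centered distribution. The result holds for every fixed rank, every aspect ratio, and almost every choice of signal strengths. The optimal loss is the value of a min-max problem with four scalar variables per component. It is attained by an explicit correction of the posterior mean. Among estimators of sublinear rank, the shrinkage formula of Leeb is optimal, once it is applied to the singular vectors of the posterior mean in place of those of the data. However, all estimators of sublinear rank are strictly suboptimal.
\end{abstract}

\section{Introduction}

Suppose that a low-rank matrix $\X$ is to be recovered from $\Y=\X+\bG$, where $\bG$ has iid Gaussian entries and the two dimensions grow proportionally. The best-known approach is singular value shrinkage \cite{shabalin}, \cite{nadakuditi}, \cite{gavish}. For operator norm loss, Leeb \cite{leeb} found the best way to shrink the leading singular values of $\Y$. A component of strength $t$ then incurs the loss $t\sqrt{1-\min\{c^2,\tilde c^2\}}$, where $c$ and $\tilde c$ are the cosines between its true and empirical singular vectors.

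This leaves open how small the loss can be when the estimator is unrestricted. The factors of $\X$ are often sparse, discrete or clustered, and then the singular vectors of $\Y$ are not the best available. For Frobenius loss the question has been settled: when the factors have iid entries, the optimal risk is given by a formula conjectured in \cite{lesieur} and proven in \cite{lelarge}, \cite{miolane}, and in many cases it is attained by approximate message passing \cite{montanari}, \cite{zhong}. That theory rests on two features of Frobenius loss. The optimal estimator is the posterior mean, and its risk is a derivative of the mutual information. Neither is available for the operator norm. The sharp operator norm results we know of concern shrinkers \cite{gavish}, \cite{leeb} or worst-case signals \cite{ruan}.

In this paper, we solve the problem for operator norm loss. We find the optimal asymptotic loss over all estimators, show that a smaller loss has vanishing probability, and construct an estimator that attains it. The parameter ranges in which message passing is suboptimal are included. The optimal estimator is the sum of a low-rank part, whose singular values generalize those of \cite{leeb}, and a part of high rank. The second part is invisible in the Frobenius theory. It is built from the posterior covariance of the factors, and it reduces the error in directions that cannot themselves be estimated.

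Section \ref{sec-prelim} states the model and the results we quote. Section \ref{sec-optimal} presents the optimal loss and estimator, and compares them with shrinkage. Section \ref{sec-classical} treats the limit of aspect ratio zero. The proofs are in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}

The matrices are $p$-by-$n$, with $p/n\to\gamma\in(0,\infty)$. The entries of $\bG$ are iid $N(0,1/n)$, and
\begin{align}
\Y=\X+\bG,\qquad \X=\sum_{k=1}^r\X_k,\qquad \X_k=t_k\u_k\v_k^T,
\end{align}
where $r$ and $t_1,\dots,t_r>0$ are fixed. The entries of $\sqrt{\gamma n}\,\u_k$ are iid with law $\mu_k$, and those of $\sqrt n\,\v_k$ are iid with law $\tilde\mu_k$. These $2r$ vectors and $\bG$ are independent. The priors $\mu_k,\tilde\mu_k$ have mean zero, variance one and finite moments of all orders, and are otherwise arbitrary. An \emph{estimator} $\what\X$ is any measurable function of $\Y$; it may depend on the $t_k$ and on the priors. Its loss is $\|\what\X-\X\|_\op$.

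Subscripts $u$ and $v$ denote the first $p$ and the last $n$ coordinates of $\R^{p+n}$. We write $\w_k=(\u_k,\v_k)\in\R^{p+n}$, and $\|\cdot\|_*$ for the nuclear norm. For a $p$-by-$n$ matrix $\B$ we set
\begin{align}
\B^\sharp=\begin{pmatrix}0&\B\\ \B^T&0\end{pmatrix},\qquad
\J=\diag(\I_p,-\I_n),\qquad \N=\diag(\sqrt{\gamma n}\,\I_p,\sqrt n\,\I_n).
\end{align}
Thus $\|\B\|_\op\le\lambda$ if and only if $\B^\sharp\preceq\lambda\I$. Limits of random variables are in probability unless stated otherwise.

\subsection{Asymptotics for Frobenius loss}

For a prior $\mu$ and $\rho\ge0$, consider the scalar observation $A=\rho z+\sqrt\rho\,g$, where $z\sim\mu$ and $g\sim N(0,1)$ are independent. Let $\varphi(a,\rho)=\log\int e^{ax-\rho x^2/2}d\mu(x)$. The mean and variance of $z$ given $A=a$ are $\eta(a,\rho)=\partial_a\varphi$ and $V(a,\rho)=\partial_a^2\varphi$; for $\rho=0$ we set $\eta=0$ and $V=1$. Define
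\begin{align}
\psi(\rho)=\E\varphi(A,\rho),\qquad F(\rho)=\E\eta(A,\rho)^2=1-\E V(A,\rho).
\end{align}
The function $F$ is continuous, and $F'(\rho)=\E V(A,\rho)^2>0$ for $\rho>0$ \cite{guo2}. By dominated convergence, $V(A,\rho)$ is almost surely continuous in $\rho\ge0$. A tilde marks the same objects for the prior $\tilde\mu$.

Take $r=1$, drop the subscript, and put $\beta=t/\sqrt\gamma$. We call $t$ \emph{regular} if $\gamma\psi(\beta^2\tilde Q)+\tilde\psi(t^2Q)-t^2Q\tilde Q/2$ has a unique maximizer among the solutions of
\begin{align}
\label{eq-fixed}
Q=F(\beta^2\tilde Q),\qquad \tilde Q=\tilde F(t^2Q).
\end{align}
We denote the maximizer by $(c^2,\tilde c^2)$, with $c,\tilde c\ge0$, and put $s=\sqrt{1-c^2}$ and $\tilde s=\sqrt{1-\tilde c^2}$. Note that $s,\tilde s>0$, and that $c=0$ if and only if $\tilde c=0$. The following is proven in \cite[Section 2.4]{miolane}.

\begin{prop}
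\label{prop-miolane}
Let $r=1$. All but countably many $t$ are regular. The normalized mutual information $I(\X;\Y)/n$ converges for every $t$. At each regular $t$ its limit is differentiable, and $\E\|\X-\E[\X|\Y]\|_\Fr^2\to t^2(1-c^2\tilde c^2)$.
\end{prop}

We also use the I-MMSE identity \cite{guo1}: in standard Gaussian noise, mutual information is a concave function of the signal-to-noise ratio, with derivative equal to half the minimum mean squared error.

For general $r$, we define $\beta_k,c_k,\tilde c_k,s_k,\tilde s_k$ from $(t_k,\mu_k,\tilde\mu_k)$ as above. The following is in force throughout. Since $c_k\tilde c_k$ is nondecreasing in $t_k$, it holds for Lebesgue-almost every $(t_1,\dots,t_r)$.

\begin{asm}
\label{asm}
Each $t_k$ is regular, and the nonzero numbers among $t_1c_1\tilde c_1,\dots,t_rc_r\tilde c_r$ are distinct.
\end{asm}

\subsection{The shrinker of \cite{leeb}}

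Suppose that unit vectors $\hat\u,\hat\v$ have cosines $c,\tilde c\ge 0$, not both zero, with unit vectors $\u,\v$. Lemma 5.1 of \cite{leeb} states that
\begin{align}
\label{eq-leeb}
\min_q\|t\u\v^T-q\hat\u\hat\v^T\|_\op=t\sqrt{1-\min\{c^2,\tilde c^2\}},\quad\text{attained at}\quad q=t\,\frac{\min\{c,\tilde c\}}{\max\{c,\tilde c\}}.
\end{align}
In \cite{leeb} this is applied to the singular vectors of $\Y$, whose squared cosines converge to
\begin{align}
\label{eq-pca}
\frac{(t_k^4-\gamma)_+}{t_k^4+\gamma t_k^2}\qquad\text{and}\qquad\frac{(t_k^4-\gamma)_+}{t_k^4+t_k^2}
\end{align}
when the $t_k$ are distinct \cite{benaych}. We write $\L^{\mathrm{shr}}$ for the resulting loss, which is the largest of the $r$ values \eqref{eq-leeb} at the cosines \eqref{eq-pca}.

\section{Optimal estimation}
\label{sec-optimal}

\subsection{The optimal loss}

To each component, whose subscript we suppress, we attach
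\begin{align}
\label{eq-params}
\rho=\beta^2\tilde c^2,\quad \tilde\rho=t^2c^2,\quad d=\beta^2\tilde s^2,\quad\tilde d=t^2s^2,\quad
S(a)=\frac{V(a,\rho)}{1+dV(a,\rho)},\quad \tilde S(a)=\frac{\tilde V(a,\tilde\rho)}{1+\tilde d\tilde V(a,\tilde\rho)},
\end{align}
and $\D=\diag(d\I_p,\tilde d\I_n)$. For $\ba\in\R^{p+n}$, let $\bS(\ba)$ be the diagonal matrix obtained by applying $S$ to the entries of $\ba_u$ and $\tilde S$ to those of $\ba_v$. Define the vector $\eta(\ba)$ in the same way from $\eta(\cdot,\rho)$ and $\tilde\eta(\cdot,\tilde\rho)$. For an integer $L$ and a $p$-by-$n$ matrix $\Z$, set
\begin{align}
\label{eq-C}
\K(\bS,\Z)=\sum_{j=0}^{2L}(\beta\bS\Z^\sharp)^j\bS,\qquad \bC(\ba,\Z)=\N^{-1}\K(\bS(\ba),\Z)\N^{-1}.
\end{align}
So $\K$ is a partial sum of the Neumann series of $(\bS^{-1}-\beta\Z^\sharp)^{-1}$. It is positive definite, since $1+x+\dots+x^{2L}>0$ for real $x$. For $\theta>0$, let $\bC^{[\theta]}$ be $\bC$ with its $uu$ block multiplied by $\theta$ and its $vv$ block divided by $\theta$.

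Let $\theta=(\theta_k,\tilde\theta_k)_{k\le r}$ range over $(0,\infty)^{2r}$, and let $\omega=(\omega_k,\tilde\omega_k)_{k\le r}$ range over probability vectors in $\R^{2r}$. For positive definite $\bC_1,\dots,\bC_r$, define
\begin{align}
\label{eq-M}
\M&=\sum_{k=1}^rt_k\left(\omega_k\bC_k^{[\theta_k]}+\tilde\omega_k\bC_k^{[1/\tilde\theta_k]}\right),\\
\label{eq-H}
H(\theta,\omega;\bC)&=\frac12\sum_{k=1}^rt_k\left(\omega_k\theta_kc_k^2+\tilde\omega_k\tilde\theta_k\tilde c_k^2\right)+\frac14\tr\M+\frac14\|\M^{1/2}\J\M^{1/2}\|_*.
\end{align}
We evaluate $H$ on matrices that involve no signal. Let $\bC_k^\circ=\bC_k(\ba_k^\circ,\bG)$, where the entries of $\ba_1^\circ,\dots,\ba_r^\circ$ are independent of each other and of $\bG$. The first $p$ entries of $\ba_k^\circ$ are copies of the scalar observation $A$ for $(\mu_k,\rho_k)$, and the rest are copies of $\tilde A$ for $(\tilde\mu_k,\tilde\rho_k)$. Our main theorem is as follows.

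\begin{thm}
\label{thm-main}
The limit $H_\infty(\theta,\omega)=\lim_{L\to\infty}\lim_{n\to\infty}H(\theta,\omega;\bC^\circ)$ exists and is deterministic. Let
\begin{align}
\label{eq-Lstar}
\L^*=\min_\theta\max_\omega H_\infty(\theta,\omega).
\end{align}
\begin{enumerate}
\item[(a)] For every sequence of estimators and every $\lambda<\L^*$, we have $\mathbb{P}(\|\what\X-\X\|_\op\le\lambda)\to0$.
\item[(b)] The estimator $\what\X^*$ defined in \eqref{eq-est} below satisfies $\|\what\X^*-\X\|_\op\to\L^*$, for suitable sequences $\delta_n\to0$ and $L_n\to\infty$.
\item[(c)] The Bayes risk $\inf_{\what\X}\E\|\what\X-\X\|_\op$ converges to $\L^*$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{proof-main}.

\begin{rmk}
The Frobenius risk depends on the priors only through $c_k$ and $\tilde c_k$. Formula \eqref{eq-Lstar} also involves the distributions of the scalar posterior variances $V$ and $\tilde V$. Moreover, the components are not treated one at a time as in \cite{gavish}, \cite{leeb}; they are coupled through the last term of \eqref{eq-H}.
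\end{rmk}

\subsection{The optimal estimator}

We call vectors $\hat\u_k,\hat\v_k$ computed from $\Y$ \emph{efficient directions} if they vanish when $c_k=0$, if the remaining $\hat\u_k$ are orthonormal and so are the remaining $\hat\v_k$, and if $\la\hat\u_k,\u_k\ra\la\hat\v_k,\v_k\ra\to c_k\tilde c_k$ for each $k$.

\begin{prop}
\label{prop-dir}
Efficient directions exist. One may match the leading singular vectors of $\E[\X|\Y]$ to the components with $c_k>0$, in decreasing order of $t_kc_k\tilde c_k$.
\end{prop}

For $\|\B\|_\op<1$ and $\bC\succeq0$, define
\begin{gather}
\label{eq-forms}
\alpha=\tr[\bC_{uu}(\I-\B\B^T)^{-1}],\quad
\tilde\alpha=\tr[\bC_{vv}(\I-\B^T\B)^{-1}],\quad
\kappa=\tr[\bC_{vu}\B(\I-\B^T\B)^{-1}],\\
\label{eq-Psi}
\Psi(\B)=\sqrt{\alpha\tilde\alpha+\max\{c^2\tilde\alpha,\tilde c^2\alpha\}}-\kappa.
\end{gather}
Given any efficient directions, an integer $L$ and $\delta\in(0,1)$, the estimator is built in three steps.

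\begin{enumerate}
\item Let $\hat\w_k=(c_k\hat\u_k,\tilde c_k\hat\v_k)$, $\hat\m_k=\N\hat\w_k$ and $\hat\ba_k=(\beta_k\Y^\sharp-\D_k)\hat\m_k$. Of the two pairs $\pm(\hat\u_k,\hat\v_k)$, use one that minimizes the residual $n^{-1}\sum_i\min\{1,|(\hat\m_k-\eta_k(\hat\ba_k))_i|\}$. Set $\what\bC_k=\bC_k(\hat\ba_k,\Y)$.

\item Choose $\theta$ minimizing $\max_\omega H(\theta,\omega;\what\bC)$, and then a maximizing $\omega$. With the corresponding $\M$, define $\B_0$ by
\begin{align}
\label{eq-B0}
\B_0^\sharp=(\I-\bR)(\I+\bR)^{-1},\qquad \bR=\M^{-1/2}\,|\M^{1/2}\J\M^{1/2}|\,\M^{-1/2},
\end{align}
where $|\cdot|$ is the matrix absolute value.

\item Let $\B=(1-\delta)(\I-\sum_k\hat\u_k\hat\u_k^T)\B_0(\I-\sum_k\hat\v_k\hat\v_k^T)$. Compute $\alpha_k,\tilde\alpha_k,\kappa_k,\Psi_k$ from $\B$ and $\what\bC_k$, and put $\lambda=\delta+\max_kt_k\Psi_k(\B)$. The estimator is
\begin{align}
\label{eq-est}
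\what\X^*=\sum_{k=1}^rq_k\hat\u_k\hat\v_k^T+\lambda\B,\qquad
q_k=t_kc_k\tilde c_k\,\frac{\lambda(\lambda+t_k\kappa_k)}{(\lambda+t_k\kappa_k)^2-t_k^2\alpha_k\tilde\alpha_k}.
\end{align}
\end{enumerate}

\begin{rmk}
These steps consist of matrix arithmetic and an optimization over $4r$ scalars. An estimator with asymptotically minimal Frobenius risk is within $o(1)$ of $\E[\X|\Y]$ in mean square, so its singular vectors are also efficient. In particular, message passing can supply the directions wherever it is optimal for Frobenius loss \cite{montanari}, \cite{zhong}.
\end{rmk}

\subsection{Comparison with the shrinker from \cite{leeb}}

When $r=1$, substituting $\alpha=s^2$, $\tilde\alpha=\tilde s^2$, $\kappa=0$ and $\lambda=t\max\{s,\tilde s\}$ in \eqref{eq-est} recovers the singular value in \eqref{eq-leeb}. These values correspond to $\B=0$. The next result shows that this choice is the best possible at low rank, and that it is never the best overall.

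\begin{thm}
\label{thm-low}
Let $\L^{\mathrm{low}}=\max_kt_k\max\{s_k,\tilde s_k\}$. Every estimator of rank $o(n)$ has loss at least $\L^{\mathrm{low}}-o_P(1)$. This loss is attained by efficient directions with the singular values \eqref{eq-leeb}. Furthermore,
\begin{align}
\label{eq-chain}
\max_kt_k\max\{c_k\tilde s_k,\tilde c_ks_k\}\le\L^*<\L^{\mathrm{low}}\le\L^{\mathrm{shr}}.
\end{align}
\end{thm}

\begin{rmk}
The simplest instance of \eqref{eq-Lstar} is $r=1$, $\gamma=1$, $c=0$. Then $S=\tilde S=1/(1+t^2)$, and $\bC^\circ$ splits into $2$-by-$2$ blocks, one for each singular value $\sigma$ of $\bG$. A block of $\M$ with diagonal entries $x,y$ and off-diagonal entry $w$ contributes $(x+y+\sqrt{(x+y)^2-4w^2})/4$ to $H$. Hence $\theta=\tilde\theta=1$ is optimal, and the quarter-circle law gives
\begin{align}
\L^*=\frac t2\left(1+\frac1\pi\int_0^2\sqrt{\frac{4-\sigma^2}{(1+t^2)^2-t^2\sigma^2}}\,d\sigma\right).
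\end{align}
This applies to factors with $\pm1$ entries whenever $t\le1$, since $F'<1$ for that prior. At $t=1$ no estimator correlates with $\u$ or $\v$, and yet $\L^*=1/2+1/\pi\approx0.82$, while $\L^{\mathrm{shr}}=1$.
\end{rmk}

\section{Convergence to the loss of the best predictor}
\label{sec-classical}

It is shown in \cite{leeb} that optimal shrinkage approaches the best linear predictor when the aspect ratio vanishes. The unrestricted optimum approaches the loss of the best nonlinear predictor. Write the columns of $\X$ and $\Y$ as $X_j/\sqrt n$ and $Y_j/\sqrt n$. If the $\u_k$ were known and orthonormal, the conditional mean of $X_j$ given $Y_j$ would be
\begin{align}
\sum_{k=1}^rt_k\,\tilde\eta_k\big(t_k\la Y_j,\u_k\ra,t_k^2\big)\,\u_k.
\end{align}
By the law of large numbers, the loss of this predictor tends to the right side of \eqref{eq-classical}.

\begin{prop}
\label{prop-classical}
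Fix the $t_k$ and the priors, and let $\gamma\to0$ through values satisfying Assumption \ref{asm}. Then
\begin{align}
\label{eq-classical}
\L^*\to\max_kt_k\sqrt{1-\tilde F_k(t_k^2)}.
\end{align}
\end{prop}

For Gaussian $\tilde\mu_k$ the $k^{th}$ term is $t_k/\sqrt{1+t_k^2}$, as for the best linear predictor. For $\pm1$ entries it is at most $t_ke^{-t_k^2/4}$.

\section{Proofs}
\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-main}}
\label{proof-main}

We deduce the theorem from three lemmas, which are proven afterwards. The first extends \eqref{eq-leeb} to estimators with a part of high rank. Its part (b) is an explicit case of Parrott's completion theorem \cite{parrott}.

\begin{lem}
\label{lem-block}
Let $\|\B\|_\op<1$ and $t,\lambda>0$. For $\bxi\in\R^p$ and $\bze\in\R^n$, define $\alpha,\tilde\alpha,\kappa$ by \eqref{eq-forms} with $\bC=(\bxi,\bze)(\bxi,\bze)^T$.
\begin{enumerate}
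\item[(a)] $\|t\bxi\bze^T-\lambda\B\|_\op\le\lambda$ if and only if $t(\sqrt{\alpha\tilde\alpha}-\kappa)\le\lambda$, and likewise with strict inequalities.
\item[(b)] Let $\hat\u\perp\bxi$ and $\hat\v\perp\bze$ be unit vectors with $\B^T\hat\u=0$ and $\B\hat\v=0$, and let $c,\tilde c\in\R$. If $\lambda>t\Psi(\B)$ and $q$ is given by the formula in \eqref{eq-est}, then $\|t(c\hat\u+\bxi)(\tilde c\hat\v+\bze)^T-q\hat\u\hat\v^T-\lambda\B\|_\op\le\lambda$.
\end{enumerate}
\end{lem}

The second lemma optimizes over $\B$. The norm $\|\M^{1/2}\J\M^{1/2}\|_*$ is the fidelity between $\M$ and $\J\M\J$, and the proof uses the idea of Alberti's variational formula for the fidelity \cite{alberti}.

\begin{lem}
\label{lem-var}
For positive definite $\bC_1,\dots,\bC_r$,
\begin{align}
\min_{\|\B\|_\op<1}\max_kt_k\Psi_k(\B)=\min_\theta\max_\omega H(\theta,\omega;\bC).
\end{align}
Equation \eqref{eq-B0} defines a matrix $\B_0$ that attains the minimum. Also, $\Psi_k((1-\delta)\B)\le\Psi_k(\B)/(1-\delta)$.
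\end{lem}

The third lemma says that every quadratic form in $\w_k$ can be predicted from the data, even when the form is chosen after seeing the data. Let $\cG_k$ be the $\sigma$-field generated by $\Y$ and $(\w_l)_{l\ne k}$.

\begin{lem}
\label{lem-post}
Fix efficient directions.
\begin{enumerate}
\item[(a)] For each noncommutative polynomial $P$, the traces $n^{-1}\tr P(\Y^\sharp,\J,(\bS_k(\hat\ba_k))_k)$ and $n^{-1}\tr P(\bG^\sharp,\J,(\bS_k(\ba^\circ_k))_k)$ converge to the same constant.
\item[(b)] There are constants $\epsilon_L\to0$ such that, for every sequence of $\cG_k$-measurable matrices with $\|\T\|_\op\le1$,
\begin{align}
\label{eq-quad}
\left|\w_k^T\T\w_k-\hat\w_k^T\T\hat\w_k-\tr(\T\what\bC_k)\right|\le\epsilon_L+o_P(1).
\end{align}
\end{enumerate}
\end{lem}

For fixed $L$ we have $\|\what\bC_k\|_\op=O_P(1/n)$. So a bounded perturbation of $\T$ of rank $o(n)$ changes $\tr(\T\what\bC_k)$ by $o_P(1)$; we use this without comment. In particular, since $L$ is arbitrary in \eqref{eq-quad},
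\begin{align}
\label{eq-lowrank}
\w_k^T\T\w_k-\hat\w_k^T\T\hat\w_k\to0\qquad\text{if $\T$ is $\cG_k$-measurable, bounded, and of rank $o(n)$.}
\end{align}

\paragraph{Existence of the limit.}
For $\M,\M'\succeq0$, the Powers--St\o rmer inequality \cite{powers} states that $\|\M^{1/2}-\M'^{1/2}\|_\Fr^2\le\|\M-\M'\|_*$. Hence
\begin{align}
\label{eq-holder}
\|\M^{1/2}\J\M^{1/2}-\M'^{1/2}\J\M'^{1/2}\|_*\le\left(\sqrt{\tr\M}+\sqrt{\tr\M'}\right)\|\M-\M'\|_*^{1/2}.
\end{align}
For fixed $L$, the matrix $n\M$ is a polynomial in the matrices of Lemma \ref{lem-post}(a), and its norm is bounded with probability tending to one. Approximating the square root and the absolute value by polynomials, we see that $H(\theta,\omega;\what\bC)$ and $H(\theta,\omega;\bC^\circ)$ have the same deterministic limit.

By \eqref{eq-quad} and duality, the matrices $\what\bC_k$ for two values $L,L'$ differ by at most $\epsilon_L+\epsilon_{L'}+o_P(1)$ in nuclear norm. Also by \eqref{eq-quad}, the traces of the two diagonal blocks of $\what\bC_k$ are within $\epsilon_L+o_P(1)$ of $s_k^2$ and $\tilde s_k^2$. So \eqref{eq-holder} gives the existence of $H_\infty$. It also gives equicontinuity, so the convergence is locally uniform in $(\theta,\omega)$. Finally, $\max_\omega H$ is at least $\frac14t_k\tr\what\bC_k^{[\theta_k]}$ and at least $\frac14t_k\tr\what\bC_k^{[1/\tilde\theta_k]}$. Since $s_k,\tilde s_k>0$, this confines the minimization over $\theta$ to a fixed compact set. By Lemma \ref{lem-var},
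\begin{align}
\label{eq-value}
\lim_{L\to\infty}\lim_{n\to\infty}\ \min_{\|\B\|_\op<1}\max_kt_k\Psi_k(\B)=\L^*,
\end{align}
where $\Psi_k$ is computed from $\what\bC_k$.

\paragraph{Proof of (a).}
Fix $0<\lambda<\lambda'<\L^*$. Remove the top $r$ singular components from $\what\X$. If the remainder has norm at most $\lambda$, call it $\lambda'\B$; otherwise set $\B=0$. By Weyl's inequality, the first case occurs on the event $\mathcal E=\{\|\what\X-\X\|_\op\le\lambda\}$.

Fix $k$. Let $\bPi$ project onto the orthogonal complement of $\hat\v_k$, $\B^T\hat\u_k$, the $\v_l$ with $l\ne k$, and the top $r$ right singular vectors of $\what\X$. This projection is $\cG_k$-measurable and has bounded corank. On $\mathcal E$,
\begin{align}
\|t_k\u_k(\bPi\v_k)^T-\lambda'\B\bPi\|_\op=\|(\X-\what\X)\bPi\|_\op\le\lambda'.
\end{align}
We apply Lemma \ref{lem-block}(a) to $\B\bPi$, $\bxi=\u_k$ and $\bze=\bPi\v_k$. The three resulting quantities are quadratic forms in $\w_k$, with matrices bounded in terms of $\lambda/\lambda'$. We have $(\B\bPi)^T\hat\u_k=0$ and $\bPi\hat\v_k=0$. So by \eqref{eq-quad} they equal $c_k^2+\alpha_k$, $\tilde\alpha_k$ and $\kappa_k$ up to $O(\epsilon_L)+o_P(1)$, where $\alpha_k,\tilde\alpha_k,\kappa_k$ are computed from $\B$ and $\what\bC_k$. Hence on $\mathcal E$,
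\begin{align}
t_k\left(\sqrt{(c_k^2+\alpha_k)\tilde\alpha_k}-\kappa_k\right)\le\lambda'+O(\sqrt{\epsilon_L})+o_P(1).
\end{align}
Projecting on the left instead gives the same bound with $\alpha_k(\tilde c_k^2+\tilde\alpha_k)$ under the root. Thus $\max_kt_k\Psi_k(\B)\le\lambda'+O(\sqrt{\epsilon_L})+o_P(1)$ on $\mathcal E$. Taking $L$ large, \eqref{eq-value} forces $\mathbb P(\mathcal E)\to0$.

\paragraph{Proof of (b) and (c).}
Fix $\delta$, on which implied constants may now depend, and let $\B$ and $\lambda$ be as in \eqref{eq-est}. The matrix $\B$ differs from $(1-\delta)\B_0$ by rank at most $2r$. By Lemma \ref{lem-var} and \eqref{eq-value}, for large $L$ we have $\lambda\le\L^*/(1-\delta)+2\delta$ with probability tending to one.

Write $\u_k=c_k'\hat\u_k+\bxi_k$ and $\v_k=\tilde c_k'\hat\v_k+\bze_k$, where $c_k'=\la\hat\u_k,\u_k\ra$ and $\tilde c_k'=\la\hat\v_k,\v_k\ra$. By \eqref{eq-lowrank} and efficiency, $c_k'^2\to c_k^2$, $\tilde c_k'^2\to\tilde c_k^2$ and $c_k'\tilde c_k'\to c_k\tilde c_k$. By \eqref{eq-quad}, the quantities \eqref{eq-forms} for $(\bxi_k,\bze_k)$ are within $O(\epsilon_L)+o_P(1)$ of $\alpha_k,\tilde\alpha_k,\kappa_k$. For large $L$, the hypothesis of Lemma \ref{lem-block}(b) therefore holds with margin $\delta/2$, with probability tending to one, and the denominator of $q$ is then at least $\delta^2/4$. We obtain $q_k'=q_k+O(\epsilon_L)+o_P(1)$ such that $\|\X_k-q_k'\hat\u_k\hat\v_k^T-\lambda\B\|_\op\le\lambda$. When $c_k=0$, this holds with $q_k'=0$ by Lemma \ref{lem-block}(a). Equivalently,
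\begin{align}
\bE_k:=(\I+\B^\sharp)^{-1/2}(\X_k-q_k'\hat\u_k\hat\v_k^T)^\sharp(\I+\B^\sharp)^{-1/2}\preceq\lambda\I.
\end{align}

We claim that $\|\bE_k\bE_l\|_\op\to0$ for $k\ne l$. By \eqref{eq-lowrank}, a bounded $\cG_k$-measurable vector that is asymptotically orthogonal to $(\hat\u_k,0)$ and $(0,\hat\v_k)$ is asymptotically orthogonal to $(\u_k,0)$ and $(0,\v_k)$. Apply this first to $(\hat\u_l,0)$ and $(0,\hat\v_l)$, for all pairs $k\ne l$. Since $\I+\B^\sharp$ fixes all the estimated directions, we may then apply it to $(\I+\B^\sharp)^{-1}(\u_l,0)$ and $(\I+\B^\sharp)^{-1}(0,\v_l)$. This proves the claim.

By the claim and polynomial approximation, $\|f(\sum_k\bE_k)-\sum_kf(\bE_k)\|_\op\to0$ for continuous $f$ with $f(0)=0$, uniformly over $1$-Lipschitz $f$. The choice $f(x)=(x-\lambda)_+$ gives $\sum_k\bE_k\preceq(\lambda+o_P(1))\I$. Hence $\|\what\X^*-\X\|_\op\le\lambda+O(\epsilon_L)+o_P(1)$. A diagonal choice of $\delta_n$ and $L_n$, together with (a), proves (b).

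The lower bound in (c) follows from (a). For the upper bound, replace $\what\X^*$ by zero when its norm exceeds $\L^*+\sum_kt_k+1$, an event of vanishing probability. The resulting loss is uniformly integrable. \qed

\subsubsection{Proof of Lemma \ref{lem-block}}

By scaling we take $\lambda=1$. Let $\W$ have the two columns $(\bxi,0)$ and $(0,\bze)$, and put
\begin{align}
\bP=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Lam=\W^T(\I+\B^\sharp)^{-1}\W=\begin{pmatrix}\alpha&-\kappa\\-\kappa&\tilde\alpha\end{pmatrix}.
\end{align}
For $\bE=t\bxi\bze^T-\B$ we have $\I-\bE^\sharp=\I+\B^\sharp-t\W\bP\W^T$. This is positive semidefinite (definite) exactly when the eigenvalues $t(-\kappa\pm\sqrt{\alpha\tilde\alpha})$ of $t\bP\Lam$ are at most (less than) one. This proves (a).

For (b), let $e=(1+t\kappa)^2-t^2\alpha\tilde\alpha$. The hypothesis gives $e>t^2\max\{c^2\tilde\alpha,\tilde c^2\alpha\}$, and $\I-\bE^\sharp\succ0$ by (a). By the Woodbury identity,
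\begin{align}
\W^T(\I-\bE^\sharp)^{-1}\W=\Lam(\I-t\bP\Lam)^{-1}=\frac1e\begin{pmatrix}\alpha&t\alpha\tilde\alpha-\kappa(1+t\kappa)\\ t\alpha\tilde\alpha-\kappa(1+t\kappa)&\tilde\alpha\end{pmatrix}.
\end{align}
The matrix to be bounded is $\bE'=(tc\tilde c-q)\hat\u\hat\v^T+tc\hat\u\bze^T+t\tilde c\bxi\hat\v^T+\bE$. The Schur complement of $\I-\bE'^\sharp$ on the span of $(\hat\u,0)$ and $(0,\hat\v)$ is therefore
\begin{align}
\begin{pmatrix}1-t^2c^2\tilde\alpha/e&q-tc\tilde c(1+t\kappa)/e\\ q-tc\tilde c(1+t\kappa)/e&1-t^2\tilde c^2\alpha/e\end{pmatrix}.
\end{align}
Its diagonal is positive, and the stated $q$ makes it diagonal. So $\I-\bE'^\sharp\succ0$. \qed

\subsubsection{Proof of Lemma \ref{lem-var}}

The matrices $\B^\sharp$ are exactly the symmetric matrices that anticommute with $\J$. So $\B\mapsto\bR=(\I-\B^\sharp)(\I+\B^\sharp)^{-1}$ is a bijection from $\{\|\B\|_\op<1\}$ onto $\{\bR\succ0:\J\bR\J=\bR^{-1}\}$, and $(\I+\B^\sharp)^{-1}=(\I+\bR)/2$. Each such $\bR$ satisfies $\bR^{1/2}\J\bR^{1/2}=\J$. By the Cauchy--Schwarz inequality,
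\begin{align}
\|\M^{1/2}\J\M^{1/2}\|_*=\|\M^{1/2}\bR^{1/2}\J\bR^{1/2}\M^{1/2}\|_*\le\tr(\M\bR).
\end{align}
The matrix $\bR$ in \eqref{eq-B0} gives equality. It satisfies $\bR\J\bR=\J$, because $|\T|\T^{-1}|\T|=\T$ for $\T=\M^{1/2}\J\M^{1/2}$. Thus
\begin{align}
\label{eq-fid}
\min_\B\tr[\M(\I+\B^\sharp)^{-1}]=\tfrac12\tr\M+\tfrac12\|\M^{1/2}\J\M^{1/2}\|_*.
\end{align}
Since $\M\succ0$, the function being minimized is strictly convex, so its minimizer is unique.

Now $\tr[\bC^{[\theta]}(\I+\B^\sharp)^{-1}]=\theta\alpha+\tilde\alpha/\theta-2\kappa$. By the arithmetic-geometric mean inequality, $t_k\Psi_k=\max\{\min_{\theta_k}f_k,\min_{\tilde\theta_k}\tilde f_k\}$, where
\begin{align}
f_k=\frac{t_k}2\left(\theta_kc_k^2+\tr[\bC_k^{[\theta_k]}(\I+\B^\sharp)^{-1}]\right),\qquad
\tilde f_k=\frac{t_k}2\left(\tilde\theta_k\tilde c_k^2+\tr[\bC_k^{[1/\tilde\theta_k]}(\I+\B^\sharp)^{-1}]\right).
\end{align}
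So $\max_kt_k\Psi_k=\min_\theta\max_\omega\sum_k(\omega_kf_k+\tilde\omega_k\tilde f_k)$. For fixed $\theta$, this sum is linear in $\omega$ and convex in $\B$, and it diverges as $\|\B\|_\op\to1$, uniformly in $\omega$. It therefore has a saddle point. By \eqref{eq-fid}, its minimum over $\B$ is $H(\theta,\omega;\bC)$, and by uniqueness the saddle point has $\B=\B_0$. The last assertion follows from $\I+(1-\delta)\B^\sharp\succeq(1-\delta)(\I+\B^\sharp)$. \qed

\subsection{Proof of Theorem \ref{thm-low} and Proposition \ref{prop-classical}}

Let $\what\X$ have rank $o(n)$. Let $\bPi$ project onto the orthogonal complement of its row space, $\hat\v_k$, and the $\v_l$ with $l\ne k$. Applying \eqref{eq-lowrank} to $\I-\bPi$ gives $\|(\X-\what\X)\bPi\|_\op=t_k\|\u_k\|\|\bPi\v_k\|\to t_k\tilde s_k$. The transposed argument gives $t_ks_k$, so the loss is at least $\L^{\mathrm{low}}-o_P(1)$. Conversely, the matrices $\X_k-q_k\hat\u_k\hat\v_k^T$ have asymptotically orthogonal row spaces and column spaces, by \eqref{eq-lowrank}. So \eqref{eq-leeb} shows that $\L^{\mathrm{low}}$ is attained.

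For an arbitrary estimator, use the vector $\what\X^T\hat\u_k$ in place of the row space when defining $\bPi$. Then $\|\hat\u_k^T(\X-\what\X)\bPi\|\to t_kc_k\tilde s_k$. Together with its transpose, this gives the first inequality in \eqref{eq-chain}.

For the strict inequality, take $\B=x\Y$ with $x>0$ small. Then $\alpha_k$ and $\tilde\alpha_k$ differ from their values at $\B=0$ by $O(x^2)$, and $\kappa_k=x\tr[(\what\bC_k)_{vu}\Y]+O(x^2)$. The constants do not depend on $L$, because $\tr\what\bC_k$ is bounded. By Lemma \ref{lem-post}(a) and Wick's formula, each term of \eqref{eq-C} contributes a nonnegative limit to $\tr[(\what\bC_k)_{vu}\Y]$, and the term $j=1$ contributes $t_k\E S_k(A)\,\E\tilde S_k(\tilde A)>0$. So for small $x$ every $\Psi_k$ falls below $\max\{s_k,\tilde s_k\}$ by an amount that does not vanish as $L\to\infty$. Now \eqref{eq-value} gives $\L^*<\L^{\mathrm{low}}$.

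The top singular vectors of $\X_k+\bG$ are $\cG_k$-measurable. So \eqref{eq-lowrank} shows that $c_k^2$ and $\tilde c_k^2$ are at least the values in \eqref{eq-pca}, and hence $\L^{\mathrm{low}}\le\L^{\mathrm{shr}}$.

As $\gamma\to0$, this last comparison gives $c_k\to1$, and then \eqref{eq-fixed} gives $\tilde s_k^2\to1-\tilde F_k(t_k^2)$. Both $\L^{\mathrm{low}}$ and the left side of \eqref{eq-chain} then tend to the limit in \eqref{eq-classical}. \qed

\subsection{The posterior distribution of one component}
\label{proof-cavity}

It remains to prove Proposition \ref{prop-dir} and Lemma \ref{lem-post}. Up to terms of finite rank, $\bS^{-1}-\beta\Y^\sharp$ is the Hessian of the Thouless--Anderson--Palmer free energy \cite{tap}. The idea that its inverse approximates the covariance goes back to Plefka \cite{plefka}. Rigorous versions for the Sherrington--Kirkpatrick model at high temperature appear in \cite{adhikari}, \cite{elalaoui}, \cite{davies}, \cite{du}. We need only an approximation in nuclear norm, but we need it for general priors and signal strengths, and together with the concentration of quadratic forms. We use Talagrand's cavity method \cite{talagrand} and a small amount of side information, as in \cite{lelarge} and \cite{eldan}.

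Fix a component $k$ and suppress its subscript. Let $\z=\N\w_k$ and $\Z=\X_k+\bG=(\beta/n)\z_u\z_v^T+\bG$. Let $\h_\tau=\tau\z+\bb_\tau$, where $\bb$ is an independent standard Brownian motion in $\R^{p+n}$, drawn separately for each component. Let $\cF_\tau$ be generated by $\cG_k$ and the path of $\h$ up to time $\tau$. The other components are independent of $(\z,\Z,\h)$. So the law $\mathsf P$ of $\z$ given $\cF_\tau$ has density proportional to
\begin{align}
\label{eq-gibbs}
\exp\left(\beta\x_u^T\Z\x_v-\frac{\beta^2}{2n}\|\x_u\|^2\|\x_v\|^2+\la\h_\tau,\x\ra-\frac\tau2\|\x\|^2\right)
\end{align}
with respect to the prior. Let $\m=\m_\tau$ and $\Gam=\Gam_\tau$ be its mean and covariance.

A draw from a posterior has the same joint law with the data as $\z$ does. We refer to this as \emph{Bayes' rule}. With Jensen's inequality, it bounds all moments of the entries of $\m$ and $\Z^\sharp\m$ uniformly in $n$. For this reason, convergence in probability of the normalized scalar quantities below implies convergence of all their moments.

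The functions $Q_n(\tau)=\E\|\m_u\|^2/p$ and $\tilde Q_n(\tau)=\E\|\m_v\|^2/n$ are nondecreasing, with values in $[0,1]$. The statements to be proven do not involve $\tau$, and it suffices to prove them along a further subsequence of any subsequence. By Helly's theorem we may thus assume that $Q_n\to Q$ and $\tilde Q_n\to\tilde Q$ pointwise, for every component. Call $\tau>0$ \emph{good} if all these limits are differentiable at $\tau$. Almost every $\tau$ is good.

In this subsection the parameters in \eqref{eq-params} are replaced by
\begin{align}
\label{eq-tauparams}
\rho=\tau+\beta^2\tilde Q,\qquad\tilde\rho=\tau+t^2Q,\qquad d=\beta^2(1-\tilde Q),\qquad\tilde d=t^2(1-Q).
\end{align}
With these values we define $\ba=\h_\tau+(\beta\Z^\sharp-\D)\m$ and $\bS_\tau=\bS(\ba)$.

\begin{lem}
\label{lem-cavity}
Let $\tau$ be good.
\begin{enumerate}
\item[(a)] $\E\|\Gam\|_\op=o(n)$, $\|\m_u\|^2/p\to Q$, and $\|\m_v\|^2/n\to\tilde Q$.
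\item[(b)] $\E\|\m-\eta(\ba)\|^2=o(n)$.
\item[(c)] $\beta^2t^2F'(\rho)\tilde F'(\tilde\rho)<1$. As $\tau\to0$, $(Q,\tilde Q)\to(c^2,\tilde c^2)$.
\item[(d)] For components $k\ne l$, both $\la\m_{k,u},\m_{l,u}\ra$ and $\la\m_{k,v},\m_{l,v}\ra$ are $o_P(n)$. The empirical law of the vectors $(a_{1,i},\dots,a_{r,i})$, $i\le p$, converges to that of independent scalar observations for $(\mu_1,\rho_1),\dots,(\mu_r,\rho_r)$. The same holds for $i>p$, with tildes.
\item[(e)] $\|\Gam-\bS_\tau-\beta\bS_\tau\Z^\sharp\Gam\|_*=o_P(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
We argue for one of the two blocks; the other is symmetric. The symbol $\Delta$ denotes an increment from $\tau$ to a nearby good time $\tau+\delta$, so that $\Delta Q$ and $\Delta\tilde Q$ are $O(\delta)$. Constants $C$ may depend on $\tau$, but not on $\delta$ or $n$.

\emph{(a)} Put $\bar\Gam=\E[\Gam_{\tau+\delta}|\cF_\tau]$. The law of total covariance gives $\Gam\succeq\bar\Gam$ and
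\begin{align}
\label{eq-total}
\E\tr(\Gam-\bar\Gam)=\E\|\Delta\m\|^2\le C\delta n+o(n).
\end{align}
The derivative of the posterior mean with respect to $\h$ is the posterior covariance. Gaussian integration by parts and Bessel's inequality give, respectively,
\begin{align}
\label{eq-stein}
\E[\Delta\m\,\Delta\bb^T|\cF_\tau]=\delta\bar\Gam,\qquad
\E\big\|\E[\be\,\Delta\bb^T|\cF_\tau]\big\|_\Fr^2\le\delta\,\E\|\be\|^2
\end{align}
for any random vector $\be$. Taking $\be=\Delta\m$ gives $\E\|\bar\Gam\|_\Fr^2=O(n)$. With \eqref{eq-total} this yields $\limsup\E\|\Gam\|_\op/n\le C\delta$, and $\delta$ is arbitrary.

Next, let
\begin{align}
\ell=\log\int e^{\la\Delta\h_u,\x_u\ra-\delta\|\x_u\|^2/2}\,d\mathsf P(\x),\qquad\ell_0=\la\Delta\h_u,\m_u\ra-\delta\|\m_u\|^2/2.
\end{align}
The variable $\ell$ is the difference of the log normalizing constants of two posteriors. Each of these is separately convex in the entries of $\bG$, $\z$, $\bb_\tau$ and $\Delta\bb$. By Bayes' rule, its partial derivatives have bounded fourth moments. For a separately convex function $f$ of independent variables $y_i$ with independent copies $y_i'$, the Efron--Stein inequality gives $\operatorname{Var}f\le\sum_i\E(\partial_if)^2(y_i-y_i')^2$. Hence $\operatorname{Var}\ell=O(n)$.

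Relative to $N(0,\delta\I)$, the conditional law of $\Delta\h_u$ given $\cF_\tau$ has density $e^\ell$, and $N(\delta\m_u,\delta\I)$ has density $e^{\ell_0}$. So $\E e^{\ell_0-\ell}=1$, which gives $\E\ell_0\le\E\ell$ and $\E(\ell_0-\ell)_+\le1$. We have $\E\ell_0=\delta pQ_n(\tau)/2$, and the I-MMSE identity gives $\E\ell\le\delta pQ_n(\tau+\delta)/2$. Therefore $\E|\ell-\ell_0|\le C\delta^2n+o(n)$. On the other hand,
\begin{align}
\ell_0-\delta\|\m_u\|^2/2=\delta\la\z_u-\m_u,\m_u\ra+\la\Delta\bb_u,\m_u\ra
\end{align}
is $o(n)$ in $L^1$, by the bound on $\|\Gam\|_\op$. Altogether $\limsup\E|\|\m_u\|^2/p-Q|\le C\delta$, which proves (a).

\emph{(b)} By (a) and Bayes' rule, two independent draws from $\mathsf P$ satisfy
\begin{align}
\label{eq-overlap}
\la\x_v^1,\x_v^2\ra/n\to\tilde Q,\qquad\|\x_v^1\|^2/n\to1.
\end{align}
Write the first row of $\Z$ as $\y=(\beta/n)z_1\z_v+\g$. Let $\mathsf P'$, with mean $\m'$, be the posterior when $\y$ and the first coordinate $h_1$ of $\h$ are withheld. It is independent of $(z_1,b_1,\g)$. The density $d\mathsf P/d\mathsf P'$ is proportional to $e^U$, where
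\begin{align}
U=x_1(a_1'+\beta\xi)-\frac{x_1^2}2\left(\tau+\frac{\beta^2\|\x_v\|^2}n\right),\qquad
\xi=\la\y,\x_v-\m_v'\ra,\qquad a_1'=h_1+\beta\la\y,\m_v'\ra.
\end{align}
The variable $U$ is tight when $\x$ is drawn from $\mathsf P$, by Bayes' rule, and when it is drawn from $\mathsf P'$, by independence. Conditioned on $\{|U|\le K\}$, the two measures have a density ratio between $e^{-2K}$ and $e^{2K}$. So \eqref{eq-overlap} holds for $\mathsf P'$ as well. By averaging over draws and by Bayes' rule, $\|\m_v'\|^2/n$ and the normalized inner product of any two of $\x_v^1,\x_v^2,\z_v,\m_v'$ tend to $\tilde Q$. In particular $\E\|\m_v-\m_v'\|^2=\E\|\m_v\|^2-\E\|\m_v'\|^2=o(n)$. All of this also holds when two rows are withheld.

For two draws from $\mathsf P'$, condition on everything except $\g$. The pair $(\xi^1,\xi^2)$ is then Gaussian, with mean tending to $0$ and covariance tending to $(1-\tilde Q)\I_2$. By a second moment computation, the law of $(x_1,\xi,\|\x_v\|^2/n)$ under $\mathsf P'$ converges weakly, in probability, to $\mu\otimes N(0,1-\tilde Q)\otimes\delta_1$.

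We now reweight by $e^U$. The variable $a_1'$ is tight, and by Bayes' rule the triple has bounded moments under $\mathsf P$. So we may restrict the triple to a large compact set, pass to the limit, and remove the restriction. In the reweighted limit law, $x_1$ has density proportional to $e^{a_1'x_1-\rho x_1^2/2}$ with respect to $\mu$, and $\xi$ has conditional mean $\beta(1-\tilde Q)x_1$. Thus
\begin{align}
m_1-\eta(a_1',\rho)\to0,\qquad\la\y,\m_v-\m_v'\ra-\beta(1-\tilde Q)m_1\to0.
\end{align}
The second relation says that $a_1-a_1'\to0$. By exchangeability this proves (b). It also gives
\begin{align}
\label{eq-field}
a_1=\rho z_1+b_1+\beta\la\g,\m_v'\ra+o_P(1),
\end{align}
so that $a_1$ converges in law to the scalar observation $A$ for $(\mu,\rho)$.

\emph{(c)} Computing $\lim\E m_1^2$ from (b) and \eqref{eq-field}, we get $Q=F(\tau+\beta^2\tilde Q)$, and likewise $\tilde Q=\tilde F(\tau+t^2Q)$, at all good times. Differentiating in $\tau$ gives
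\begin{align}
Q'\cdot(1-\beta^2t^2F'\tilde F')=F'+\beta^2F'\tilde F'>0.
\end{align}
Since $Q'\ge0$, the first claim follows.

As $\tau\to0$, the pair $(Q,\tilde Q)$ tends to a solution of \eqref{eq-fixed}. Such a solution is determined by the product $Q\tilde Q=Q\tilde F(t^2Q)$, which is strictly increasing in $Q$. Now
\begin{align}
\label{eq-pm}
\E[\X_k|\cF_\tau]=(\beta/n)(\m_u\m_v^T+\Gam_{uv}),\qquad\|\Gam\|_\Fr^2\le\|\Gam\|_\op\tr\Gam=o_P(n^2).
\end{align}
So $I(\z;\Z,\h_\tau)/n$ is a concave function of $t^2$ whose derivative at our $t$ tends to $(1-Q\tilde Q)/2$. It differs from $I(\z;\Z)/n$ by at most $\tau(p+n)/2n$, uniformly in $t$. By Proposition \ref{prop-miolane}, the limit of the latter function is differentiable at our $t$, with derivative $(1-c^2\tilde c^2)/2$ in $t^2$. Bounding derivatives by difference quotients gives $Q\tilde Q\to c^2\tilde c^2$ as $\tau\to0$.

\emph{(d)} Let $\Omega_{kl}=\la\m_{k,u},\m_{l,u}\ra/p$ and $\tilde\Omega_{kl}=\la\m_{k,v},\m_{l,v}\ra/n$. Formula \eqref{eq-field} holds for rows $1$ and $2$ of every component, and in it we may use the posterior means with both rows withheld. Given those means, the right sides for the two rows are independent. Each has, up to $o_P(1)$, the law $\nu$ of $(\rho_kz_k+\zeta_k)_{k\le r}$, where the $z_k\sim\mu_k$ are independent and $\zeta$ is an independent centered Gaussian vector with covariance $\tau\I+(\beta_k\beta_l\tilde\Omega_{kl})_{k,l}$. By exchangeability and a second moment computation,
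\begin{align}
\label{eq-emp}
\frac1p\sum_{i\le p}f(a_{1,i},\dots,a_{r,i})-\int f\,d\nu\to0
\end{align}
for bounded continuous $f$. The moment bounds extend this to continuous $f$ of polynomial growth.

Take $f=\eta_k\eta_l$ with $k\ne l$. By (b), the average in \eqref{eq-emp} is $\Omega_{kl}+o_P(1)$. By (a), we may take $\zeta_k$ and $\zeta_l$ to have variances $\rho_k$ and $\rho_l$. If their covariance is zero then the integral vanishes, because the priors are centered. By Gaussian integration by parts, the derivative of the integral with respect to this covariance is $\E V_kV_l$, which lies between $0$ and $(F_k'F_l')^{1/2}$. Hence
\begin{align}
|\Omega_{kl}|\le\beta_k\beta_l(F_k'F_l')^{1/2}|\tilde\Omega_{kl}|+o_P(1),\qquad
|\tilde\Omega_{kl}|\le t_kt_l(\tilde F_k'\tilde F_l')^{1/2}|\Omega_{kl}|+o_P(1).
\end{align}
By (c), the product of the two coefficients is less than one. So $\Omega_{kl},\tilde\Omega_{kl}\to0$, and \eqref{eq-emp} gives the rest of (d).

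\emph{(e)} By (a) at both times, $\la\m_v,\z_v-\m_v\ra$ and $\la\m_v,\z_v-\m_{\tau+\delta,v}\ra$ are $o_P(n)$. So $\|\Delta\m_v\|^2/n\to\Delta\tilde Q$. Subtracting the two instances of \eqref{eq-field} shows that $\Delta a_1$ converges in law to $\Delta\rho\,z+\sqrt{\Delta\rho}\,g$. Thus $\E|\Delta a_1|^8\le C\delta^4+o(1)$.

For $\rho$ in a compact subset of $(0,\infty)$, the $j^{th}$ absolute moment of the scalar posterior is at most $C_j(1+|a|)^j$. Indeed, its normalizing constant is at least $e^{-C(1+|a|)}$, and $e^{ax-\rho x^2/2}$ is smaller than this when $|x|>C'(1+|a|)$. Hence $|\partial_a^2\eta|+|\partial_\rho\eta|\le C(1+|a|)^3$.

Let $\mathbf V$ be the diagonal matrix of scalar posterior variances at $\ba$. By (b), Taylor's theorem and H\"older's inequality, $\E\|\Delta\m-\mathbf V\Delta\ba\|^2\le C\delta^2n+o(n)$. By the definition of $\ba$,
\begin{align}
\Delta\ba=\Delta\bb+(\beta\Z^\sharp-\D)\Delta\m+\big(\delta\z-(\Delta\D)\m_{\tau+\delta}\big),
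\end{align}
and the last term has mean square norm at most $C\delta^2n$. We substitute this and multiply by $(\I+\D\mathbf V)^{-1}$, noting that $\bS_\tau=(\I+\D\mathbf V)^{-1}\mathbf V$ is bounded. This shows that
\begin{align}
\be=(\I-\beta\bS_\tau\Z^\sharp)\Delta\m-\bS_\tau\Delta\bb\qquad\text{satisfies}\qquad\E\|\be\|^2\le C\delta^2n+o(n).
\end{align}
Now \eqref{eq-stein} gives $\E\|(\I-\beta\bS_\tau\Z^\sharp)\bar\Gam-\bS_\tau\|_\Fr^2\le C\delta n+o(n)$. The expected nuclear norm of this matrix is therefore at most $C\sqrt\delta\,n+o(n)$. We replace $\bar\Gam$ by $\Gam$ using \eqref{eq-total}, and let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-dir}}

From now on, a quantity is called \emph{negligible} if it tends to zero in probability when first $n\to\infty$ and then $\tau\to0$ through good values. The main point is that revealing the other components does not help in estimating $\X_k$. A related reduction to rank one, for a symmetric model with identically distributed components, appears in \cite{barbier}.

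Let $\bar\X_k=\E[\X_k|\cG_k]=\E[\X_k|\X_k+\bG]$ and $\bar\X=\E[\X|\Y]$. By Proposition \ref{prop-miolane}, $\E\|\bar\X_k\|_\Fr^2\to t_k^2c_k^2\tilde c_k^2$. By \eqref{eq-pm}, Lemma \ref{lem-cavity}(a,c) and the Pythagorean theorem,
\begin{align}
\label{eq-genie}
\|\bar\X_k-(\beta_k/n)\m_{k,u}\m_{k,v}^T\|_\Fr\quad\text{is negligible.}
\end{align}
So Lemma \ref{lem-cavity}(d) gives $\E\la\bar\X_k,\bar\X_l\ra\to0$ for $k\ne l$. Also $\E\la\X_k,\bar\X_l\ra=\E\la\X_k,\X_l\ra=0$, since $\X_k$ is centered and independent of $(\X_l,\bG)$. Finally, $\X_k-\bar\X_k$ is orthogonal in $L^2$ to both $\bar\X$ and $\bar\X_k$. Expanding the square, we obtain
\begin{align}
\label{eq-pyth}
\E\|\X-\bar\X\|_\Fr^2=\sum_k\E\|\X_k-\bar\X_k\|_\Fr^2+\E\Big\|\bar\X-\sum_k\bar\X_k\Big\|_\Fr^2+o(1).
\end{align}
So far we have used only the regularity of the $t_k$.

Multiply every $t_k$ by $\sqrt x$, and let $I_n(x)=I(\X;\Y)/n$ and $I_n^+(x)=\sum_kI(\X_k;\X_k+\bG)/n$. The chain rule and independence give $I_n\le I_n^+$. Equation \eqref{eq-pyth} holds for all but countably many $x$, and by the I-MMSE identity it gives $\liminf(I_n-I_n^+)'(x)\ge0$. These derivatives are uniformly bounded, and both functions vanish at $x=0$. So $I_n-I_n^+\to0$ by Fatou's lemma. The functions are concave and their common limit is differentiable at $x=1$, so their derivatives at $x=1$ have the same limit. By \eqref{eq-pyth}, this means that $\E\|\bar\X-\sum_k\bar\X_k\|_\Fr^2\to0$.

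Hence $\bar\X$ is negligibly close to the sum of the rank one matrices in \eqref{eq-genie}. These have asymptotically orthogonal row spaces and column spaces, and their norms are negligibly close to $t_kc_k\tilde c_k$. The nonzero limits are distinct. By Wedin's perturbation theorem, the corresponding singular vectors of $\bar\X$ are negligibly close to the normalized vectors $\m_{k,u}$ and $\m_{k,v}$, up to a common sign. By Lemma \ref{lem-cavity}(a,c), the inner products of these with $\u_k$ and $\v_k$ are negligibly close to $c_k$ and $\tilde c_k$. \qed

\subsection{Proof of Lemma \ref{lem-post}}

We again suppress the subscript $k$, and we write $\what\bS=\bS(\hat\ba)$. The parameters have their original values \eqref{eq-params}, except inside $\ba$ and $\bS_\tau$. By Lemma \ref{lem-cavity}(c), the values \eqref{eq-tauparams} converge to them as $\tau\to0$.

\paragraph{Removing the side information.}
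We first show that
\begin{align}
\label{eq-remove}
n^{-1}\|\hat\m\hat\m^T-\m\m^T\|_*\quad\text{and}\quad n^{-1}\|\what\bS-\bS_\tau\|_\Fr^2\quad\text{are negligible.}
\end{align}
If $c=0$, this follows from Lemma \ref{lem-cavity}(a,c,d) and the continuity of $V(A,\rho)$ at $\rho=0$. Suppose $c>0$. Since $\hat\u$ and $\hat\v$ are $\cF_\tau$-measurable, Lemma \ref{lem-cavity}(a) shows that $\la\hat\u,\z_u-\m_u\ra$ and $\la\hat\v,\z_v-\m_v\ra$ are $o_P(\sqrt n)$. By efficiency, $\la\hat\u,\m_u\ra\la\hat\v,\m_v\ra/(\|\m_u\|\|\m_v\|)$ is then negligibly close to one. So there is a random sign $\varsigma$ for which $\|\varsigma\hat\m-\m\|^2/n$ is negligible. This gives the first half of \eqref{eq-remove}.

The other components are centered and independent of $\m$, so $\|(\Y-\Z)^\sharp\m\|=O_P(1)$. Also $\|\h_\tau\|^2/n$ is negligible. Hence $\|\varsigma\hat\ba-\ba\|^2/n$ is negligible. By Lemma \ref{lem-cavity}(b,d), the residual of $\varsigma\hat\m$ in the first step of the estimator is negligible, and that of $-\varsigma\hat\m$ is negligibly close to
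\begin{align}
\gamma\,\E\min\{1,|\eta(A,\rho)+\eta(-A,\rho)|\}+\E\min\{1,|\tilde\eta(\tilde A,\tilde\rho)+\tilde\eta(-\tilde A,\tilde\rho)|\}.
\end{align}
If this constant is positive, the choice of sign in that step makes $\varsigma=1$ with probability tending to one. If it is zero, then $\eta$ and $\tilde\eta$ are odd, because $A$ and $\tilde A$ have positive densities. In that case $S$ and $\tilde S$ are even, and the sign does not matter. Since $S$ and $\tilde S$ are bounded, and continuous in their argument and parameters, \eqref{eq-remove} follows.

\paragraph{Proof of (a).}
We may replace $\Y$ by $\bG$, since the difference has rank at most $r$. Consider first deterministic diagonal matrices $\bS_1,\dots,\bS_r$ with entries in a fixed bounded interval. By Wick's formula (see, e.g., \cite{mingo}), the mean of $n^{-1}\tr P(\bG^\sharp,\J,(\bS_k)_k)$ is, up to a uniform $o(1)$, a sum over noncrossing pairings. This sum is a polynomial in the joint empirical moments of the diagonal entries in each of the two blocks.

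On the set $\{\|\bG\|_\op\le2+\sqrt\gamma\}$, whose complement has exponentially small probability, the normalized trace is an $O(n^{-1/2})$-Lipschitz function of $\bG$ in Frobenius norm. Apply Gaussian concentration to a Lipschitz extension. For each $\epsilon>0$, the probability that $\bG$ lies in this set and the trace deviates from its mean by $\epsilon$ is at most $2e^{-c_\epsilon n^2}$ for large $n$. The diagonal matrices have an $\epsilon$-net, in operator norm, with $e^{O(n)}$ points. By a union bound, the concentration is uniform over all the diagonal matrices. It therefore applies to random ones that depend on $\bG$.

By \eqref{eq-remove} and Lemma \ref{lem-cavity}(d), the joint empirical moments of $(\what\bS_k)_k$ and of $(\bS_k(\ba_k^\circ))_k$ have the same limits. This proves (a).

\paragraph{The trace of the Neumann series.}
Let $\chi_j$ and $\tilde\chi_j$ be the limits of the average diagonal entry of $(\beta\what\bS\Y^\sharp)^{2j}\what\bS$ in the first and second block. They are nonnegative. We claim that
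\begin{align}
\label{eq-mass}
\sum_{j\ge0}\chi_j=s^2,\qquad\sum_{j\ge0}\tilde\chi_j=\tilde s^2.
\end{align}
Split each noncrossing pairing along its outermost arcs. This shows that the formal power series $\chi(x)=\sum_j\chi_jx^j$ and $\tilde\chi(x)=\sum_j\tilde\chi_jx^j$ satisfy $\chi=\Phi(x\tilde\chi)$ and $\tilde\chi=\tilde\Phi(x\chi)$, where
\begin{align}
\Phi(y)=\sum_{i\ge0}\E[S(A)^{i+1}](\beta^2y)^i,\qquad\tilde\Phi(y)=\sum_{i\ge0}\E[\tilde S(\tilde A)^{i+1}](t^2y)^i.
\end{align}
Since $\beta^2\tilde s^2=d$ and $S/(1-dS)=V$, we have $\Phi(\tilde s^2)=\E V=s^2$, and the left derivative of $\Phi$ there is $\beta^2\E V^2$. Likewise $\tilde\Phi(s^2)=\tilde s^2$, with left derivative $t^2\E\tilde V^2$. By induction on the number of terms, the partial sums in \eqref{eq-mass} are at most $s^2$ and $\tilde s^2$. So $\chi(1)$ is a fixed point of $\Phi\circ\tilde\Phi$ in $[0,s^2]$. This function is strictly convex and fixes $s^2$. Its left derivative there is $\beta^2t^2\,\E V^2\,\E\tilde V^2$, which is at most one by Lemma \ref{lem-cavity}(c) and Fatou's lemma. It therefore has no smaller fixed point, and \eqref{eq-mass} follows.

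\paragraph{Proof of (b).}
Let $\W=\beta\bS_\tau\Z^\sharp$. We apply Lemma \ref{lem-cavity}(e) $L$ times, and then its transpose $L$ times. Up to $o_P(n)$ in nuclear norm,
\begin{align}
\Gam=\sum_{j<2L}\W^j\bS_\tau+\W^L\Gam(\W^L)^T,\qquad\text{whereas}\qquad
\K(\bS_\tau,\Z)=\sum_{j<2L}\W^j\bS_\tau+\W^L\bS_\tau(\W^L)^T.
\end{align}
Both remainders are positive semidefinite, so their nuclear norms equal their traces. Hence
\begin{align}
\|\Gam-\K(\bS_\tau,\Z)\|_*\le\tr\Gam-\sum_{j<2L}\tr(\W^j\bS_\tau)+\tr(\W^{2L}\bS_\tau)+o_P(n).
\end{align}
After division by $n$, \eqref{eq-remove} lets us replace $(\bS_\tau,\Z)$ by $(\what\bS,\Y)$ on both sides, with negligible error. The terms with odd $j$ have zero trace, and $n^{-1}\tr\Gam$ is negligibly close to $\gamma s^2+\tilde s^2$. By \eqref{eq-mass}, up to a negligible error,
\begin{align}
\label{eq-cov}
\frac1n\|\m\m^T+\Gam-\hat\m\hat\m^T-\K(\what\bS,\Y)\|_*\le2\sum_{j\ge L}(\gamma\chi_j+\tilde\chi_j).
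\end{align}

Now let $\T$ be $\cG_k$-measurable with $\|\T\|_\op\le1$; we may assume that it is symmetric. Put $\T'=\N^{-1}\T\N^{-1}$, so that $\|\T'\|_\op\le\max\{1,1/\gamma\}/n$. Because $\bb_\tau$ is independent of $(\z,\T)$,
\begin{align}
\h_\tau^T\T'\h_\tau-\tau\tr\T'-\tau^2\z^T\T'\z=2\tau\z^T\T'\bb_\tau+(\bb_\tau^T\T'\bb_\tau-\tau\tr\T')
\end{align}
has mean square $O(1/n)$. So $\w^T\T\w=\z^T\T'\z$ is within $o(1)$ in $L^2$ of an $\cF_\tau$-measurable variable. It is therefore within $o(1)$ of its conditional expectation given $\cF_\tau$, which is $\tr[\T'(\m\m^T+\Gam)]$. We apply \eqref{eq-cov} and let $\tau\to0$. This proves \eqref{eq-quad} with
\begin{align}
\epsilon_L=2\max\{1,1/\gamma\}\sum_{j\ge L}(\gamma\chi_j+\tilde\chi_j),
\end{align}
which tends to zero by \eqref{eq-mass}. \qed

\section{Conclusion}
\label{sec-conclusion}

For low-rank matrices with independent random factors, we have identified the least operator norm loss that any estimator can achieve, and an estimator that achieves it (Theorem \ref{thm-main}). The shrinkage formula of \cite{leeb}, applied to the singular vectors of the posterior mean, is optimal among estimators of sublinear rank, and allowing high rank always gives a strict improvement (Theorem \ref{thm-low}). As the aspect ratio tends to zero, the optimal loss approaches that of the best nonlinear predictor (Proposition \ref{prop-classical}). We have taken the priors and signal strengths to be known. We have not treated dependent components, or the null set of strengths excluded by Assumption \ref{asm}.

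\end{document}
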